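# Empirical likelihood in biased sampling models with many samples: the exact overlap condition

Claude

*Autonomous unpublished manuscript*

We determine how far Wilks's theorem for empirical likelihood extends in Vardi's biased sampling model when the number $s$ of samples, the weight functions and the underlying law all vary. The overlaps between samples define an electrical network. Let $\tau$ be the length of its minimal spanning tree in the effective resistance metric. For estimating functions of fixed dimension satisfying a Lindeberg condition, the $\chi^2$ limit holds whenever $\tau\to0$. No weaker lower bound on the overlaps suffices: for every sequence of connected networks with $\tau\not\to0$ we construct, along a subsequence, models with at least these overlaps in which the limit fails. When $\tau$ is bounded and the resistance diameter tends to zero, we obtain a noncentral $\chi^2$ approximation with explicit noncentrality.

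*Keywords:* biased sampling; effective resistance; empirical likelihood; incidental parameters; minimal spanning tree; Wilks's theorem

## 1. Introduction

In a biased sampling model, a law $P$ is observed through $s$ samples, each drawn from a known reweighting of $P$. Vardi (1985) constructed the nonparametric maximum likelihood estimator, and Gill *et al.* (1988) gave its asymptotic theory. Qin (1993) extended the empirical likelihood of Owen (1988) to two such samples; see also Owen (2001, Chapter 6). Bertail (2006, Example 5) treated any fixed $s$ by viewing the dual problem as a parametric likelihood ratio, assuming that the samples are linked and that a covariance matrix has full rank. We ask how many samples this result can accommodate, and how weakly they may be linked. The question arises, for example, when simulations from many distributions are pooled (Geyer 1994; Kong *et al.* 2003; Shirts and Chodera 2008).

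Each sample brings an unknown normalizing constant, so an incidental parameter effect (Neyman and Scott 1948) is to be expected. For exponential families of dimension $p$, Portnoy (1988) identified $p^2/n\to0$ as the condition for normal approximation of the maximum likelihood estimator. Closer to our dual problem is the Bradley–Terry model. There Simons and Yao (1999) proved asymptotic normality for complete comparison graphs, and Hendrickx *et al.* (2019) bounded estimation errors by effective resistances. Truncation models, in which the weights are nested, have their own likelihood ratio theory (Li 1995). We know of no earlier Wilks theorem for general weights and growing $s$.

The answer turns out to be a travelling salesman condition. It must be possible to visit all the samples along a route whose total effective resistance tends to zero. Under a Lindeberg condition this suffices, with no logarithmic loss, no bound on the weights and no spectral gap. As a lower bound on the overlaps it is also necessary, whatever the shape of the network.

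Section 2 describes the network and gives the limit theorem. Section 3 constructs the counterexamples and states the resulting characterization, Theorem 3.1. Examples are discussed in Section 4, and the lemmas are proved in Section 5.

## 2. Empirical likelihood with a growing number of samples

### 2.1. The model and its network

Let $w_1,\dots,w_s$, $s\ge2$, be known non-negative functions with $0<W_i=\int w_i\,dP<\infty$. We observe independent samples of sizes $n_i\ge 1$ from the laws $Q_i=w_iP/W_i$. Write $X_1,\dots,X_n$ for the pooled data and $I_j$ for the non-random index of the sample containing $X_j$.

Let $g$ be an $\mathbb R^q$-valued estimating function, evaluated at the true parameter, so that $\int g\,dP=0$. For $p\in(0,\infty)^n$ put

$$
\mathcal L(p)=\prod_{j=1}^n\frac{w_{I_j}(X_j)p_j}{\sum_{j'}w_{I_j}(X_{j'})p_{j'}},\qquad
\Lambda=-2\log\frac{\sup\{\mathcal L(p):\sum_jp_jg(X_j)=0\}}{\sup_p\mathcal L(p)},
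$$

with $\Lambda=\infty$ if the constraint cannot be met. The empirical likelihood region covers the true parameter when $\Lambda\le\chi^2_{1-\alpha}(q)$. All limits are taken along a sequence of models in which everything except $q$ may change.

Define

$$
D=\sum_i\frac{n_iw_i}{W_i},\qquad \nu=DP=\sum_in_iQ_i,\qquad \pi_i=\frac{n_iw_i}{W_iD}.
$$

Where $D>0$, $\pi(x)=(\pi_i(x))_{i\le s}$ is a probability vector. Since $n_iQ_i=\pi_i\nu$,

$$
\sum_j\mathrm E\phi(I_j,X_j)=\int\sum_i\pi_i(x)\phi(i,x)\,\nu(dx).\tag{1}
$$

The *overlap* of two samples $i\ne k$ is

$$c_{ik}=\int\pi_i\pi_k\,d\nu .$$

We regard it as the conductance of an edge $e=\{i,k\}$. Sums over $e$ run over pairs $i<k$ with $c_e>0$, and we write $c_i=\sum_{k\ne i}c_{ik}$.

**H₁.** $D>0$ $P$-almost surely, and the network $(c_e)$ is connected.

For $a,v\in\mathbb R^s$ put $\nabla_ea=a_i-a_k$ and

$$
\langle a,v\rangle=\sum_ec_e\nabla_ea\,\nabla_ev=\sum_iv_i\sum_kc_{ik}(a_i-a_k).
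$$

This is an inner product on $\mathcal H=\{a:a_1=0\}$, with norm $\|\cdot\|$. The Euclidean product and norm are written $a\cdot v$ and $|\cdot|$. The effective resistance

$$R_{ik}=\sup\{(a_i-a_k)^2:\|a\|\le1\}$$

is a metric on the samples. Set

$$
\Delta=\max_{i,k}R_{ik},\qquad \tau=\min_{\mathcal T}\sum_{\{i,k\}\in\mathcal T}R_{ik},\qquad \rho=\sum_ec_eR_e^2,
$$

where $\mathcal T$ ranges over all trees with vertex set $\{1,\dots,s\}$. Clearly $\Delta\le\tau$.

A depth-first search of a minimal tree lists the samples, starting from 1, so that successive resistances sum to at most $2\tau$. We call this list the *tour*. For any $\delta>0$, it can be cut into at most $1+2\tau/\delta$ runs, each of length at most $\delta$.

The quantity which arises in second-order calculations is $\rho$. It is equivalent to $\tau$ in every network.

**Lemma 2.1.** *In a connected network, let $U$ be the length of the longest link of a minimal tree. Then*

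$$
\tau\le\sum_ec_eR_e\min(R_e,U)\le\rho\le2\tau .
$$

### 2.2. Asymptotic behaviour of the likelihood ratio

Put $h=g/D$ and $b_i=n_iQ_ih$, where $Q_ih=\int h\,dQ_i$. As $\sum_ib_i=0$, there are unique $u_1=0,u_2,\dots,u_s$ in $\mathbb R^q$ such that

$$
\sum_kc_{ik}(u_i-u_k)=b_i,\qquad i=1,\dots,s.
$$

Define

$$
\psi=h+\sum_i\pi_iu_i,\qquad Z=\sum_j\{\psi(X_j)-u_{I_j}\}.
$$

The equations for $u$ give $Q_i\psi=u_i$, so the summands of $Z$ are centred. By (1),

$$
\Sigma:=\operatorname{var}(Z)=\int hh'\,d\nu+\sum_ec_e\nabla_eu\,\nabla_eu'.\tag{2}
$$

Replacing $g$ by $\Sigma^{-1/2}g$ does not change $\Lambda$. Our only assumption on $g$ is a Lindeberg condition.

**H₂.** $\Sigma$ is finite and non-singular. After $g$ has been normalized so that $\Sigma=I_q$,

$$\int|h|^2\,\mathbb I\{|h|>\varepsilon\}\,d\nu\to0\qquad\text{for every }\varepsilon>0 .$$

With this normalization, define the leverage function and the shift

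$$
L(x)=\sum_{i<k}\pi_i(x)\pi_k(x)R_{ik},\qquad \mu=\sum_iQ_i\psi-\int\psi L\,d\nu .\tag{3}
$$

**Theorem 2.1.** *Assume H₁, H₂, $\tau=O(1)$ and $\Delta\to0$. Then $Z\to N(0,I_q)$ in law, $|\mu|^2\le3\tau$, and*

$$\Lambda=|Z+\mu|^2+o_P(1).$$

*Under these assumptions, therefore, $\Lambda\to\chi^2(q)$ in law if and only if $\mu\to0$. In particular, H₁, H₂ and $\tau\to0$ imply $\Lambda\to\chi^2(q)$.*

The proof starts from a variational form of $\Lambda$. Write $\pi_{ji}=\pi_i(X_j)$, $h_j=h(X_j)$, $\kappa(t)=t-\log(1+t)$ and

$$
S_j(a)=\sum_i\pi_{ji}e^{a_i},\qquad \ell(a)=\sum_j\{\log S_j(a)-a_{I_j}\},\qquad \Psi(a,t)=\sum_j\frac{(1+t_j)h_j}{S_j(a)}.
$$

The convex function $\ell$ is the criterion of Geyer's (1994) reverse logistic regression. With $z_j=D(X_j)p_j$ we have, up to a term free of $p$,

$$
-\log\mathcal L(p)=\sum_in_i\log\Big(\sum_j\pi_{ji}z_j/n_i\Big)-\sum_j\log z_j .
$$

Use $n_i\log(y/n_i)=\min_{a_i}(ye^{a_i}-n_ia_i-n_i)$, and substitute $z_j=(1+t_j)/S_j(a)$. This gives

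$$
\frac\Lambda2=\inf\Big\{\ell(a)-\inf\ell+\sum_j\kappa(t_j):\ a\in\mathcal H,\ t\in(-1,\infty)^n,\ \Psi(a,t)=0\Big\}.\tag{4}
$$

We may restrict $a$ to $\mathcal H$ because adding a constant to $a$ changes neither $\ell$ nor the constraint. Below, $\langle u,v\rangle\in\mathbb R^q$ is computed coordinate by coordinate.

**Lemma 2.2.** *Under the assumptions of Theorem 2.1, $|\mu|^2\le3\tau$, and there is a random $a^*\in\mathcal H$ such that, for each fixed $K$, uniformly over $\|v\|\le K$ and $|t|\le K$,*

$$\ell(a^*+v)-\ell(a^*)=\tfrac12\|v\|^2+o_P(1),\tag{5}$$

$$\Psi(a^*+v,t)=Z+\mu-\langle u,v\rangle+\sum_jt_jh_j+o_P(1).\tag{6}$$

*Proof of Theorem 2.1.* By (2), $\max_i|u_i|^2\le q\Delta\to0$. Thus H₂ gives the central limit theorem for $Z$. By the usual truncation argument it also gives

$$
\max_j|h_j|=o_P(1),\qquad\sum_jh_jh_j'=\int hh'\,d\nu+o_P(1).\tag{7}
$$

Put $Y=Z+\mu=O_P(1)$. Convexity and (5) show that $\inf\ell=\ell(a^*)+o_P(1)$. They also show that any fixed sublevel set of $\ell-\inf\ell$ lies, with probability tending to one, in a ball of fixed radius about $a^*$.

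For the upper bound, take $v_i=\lambda'u_i$ and $t_j=-\lambda'h_j$. By (2), (6) and (7), $\lambda+\Psi=Y+o_P(1)$ uniformly over $|\lambda-Y|\le1$. With probability tending to one, Brouwer's theorem then gives a solution $\lambda=Y+o_P(1)$ of $\Psi=0$. Its cost in (4) is $|\lambda|^2/2+o_P(1)$. Hence $\Lambda\le|Y|^2+o_P(1)$.

For the lower bound, we need only consider feasible points $(a^*+v,t)$ of bounded cost. There $\|v\|$ is bounded. So is $|t|$, because $t^2\le C_K\kappa(t)$ on $\{\kappa\le K\}$. Write $Y'u=(Y'u_i)_{i\le s}$ and use

$$
\tfrac12\|v\|^2\ge Y'\langle u,v\rangle-\tfrac12\|Y'u\|^2,\qquad \kappa(t_j)\ge-t_jY'h_j-\kappa(Y'h_j).
$$

The second inequality holds as soon as $Y'h_j>-1$. On summing, the linear terms equal $|Y|^2+o_P(1)$ by (6) and feasibility. The remaining terms equal $-|Y|^2/2+o_P(1)$ by (2) and (7). Hence $\Lambda\ge|Y|^2+o_P(1)$.

The last assertions follow by taking convergent subsequences of $\mu$, and from $\Delta\le\tau$. □

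**Remark 2.1.** Suppose that $s$, $P$, $g$ and the weights are fixed, that H₁ holds, and that each $n_i/n$ has a positive limit. Then $\tau=O(n^{-1})$. Moreover, H₂ holds if $\int|g|^2/(\sum_iw_i)\,dP<\infty$ and the components of $g$ are linearly independent under $P$. The rank condition on $\operatorname{var}(g,w)$ in Bertail (2006) is therefore not needed for the $\chi^2$ limit.

**Remark 2.2.** Resistances have a direct statistical meaning. By (13) below, $R_{ik}-n_i^{-1}-n_k^{-1}$ is the variance of the linear approximation to Vardi's estimator of $\log(W_i/W_k)$. Formula (3) is an analogue of the leverage formulae for bias in generalized linear models (Cordeiro and McCullagh 1991).

## 3. The limits of the chi-squared calibration

### 3.1. A model with prescribed overlaps

Let $(c_e)$ be any connected network, and choose integers $n_i\ge4c_i$. Take as sample space the set of vertices and edges of the network, with

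$$
P\{e\}=2c_e/m,\qquad P\{i\}=(n_i-2c_i)/m,
$$

where $m$ is the normalizing constant. Let $w_i$ be the indicator of the stratum consisting of vertex $i$ and the edges at $i$. This is stratified sampling with proportional allocation, in which each point belongs to one or two strata.

We have $W_i=n_i/m$, $\nu\{i\}=n_i-2c_i$ and $\nu\{e\}=4c_e$. On $e=\{i,k\}$ we have $\pi_i=\pi_k=1/2$. The overlaps are thus exactly the given $c_e$. Take $q=1$ and $g=Dh^0$, where

$$
h^0(e)=-R_e,\qquad h^0(i)=\frac{2\sum_kc_{ik}R_{ik}}{n_i-2c_i}.\tag{8}
$$

**Proposition 3.1.** *Suppose that $\Delta\to0$ and that $\rho$ is bounded away from $0$ and $\infty$. Then this model satisfies the assumptions of Theorem 2.1, and $\rho/8\le\mu^2\le\rho/4$.*

*Proof.* By construction $Q_ih^0=0$ for every $i$. Hence $\int g\,dP=0$, $u=0$ and $\Sigma=\int(h^0)^2d\nu$. The edges contribute $4\rho$ to this integral. By the Cauchy–Schwarz inequality and $n_i-2c_i\ge2c_i$, the vertices contribute at most $4\rho$. Since $|h^0|\le\Delta$, the normalized function tends to zero uniformly, which gives H₂. Lemma 2.1 gives $\tau=O(1)$. Finally, $L(e)=R_e/4$ and $L(i)=0$, so $\mu=\rho/\Sigma^{1/2}$. □

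### 3.2. The exact overlap condition

An overlap condition is a requirement that $c_{ik}\ge c^\circ_{ik}$ for all $i\ne k$, where $c^\circ$ is a given sequence of connected networks. The following theorem identifies the overlap conditions which guarantee Wilks's theorem. The *minimal cut* of a network is the least value of $\sum_{i\in B,k\notin B}c_{ik}$ over non-empty proper subsets $B$ of the vertices.

**Theorem 3.1.** *Let $c^\circ$ be any sequence of connected networks.*

(i) *If $\tau(c^\circ)\to0$, then $\Lambda\to\chi^2(q)$ for every sequence of models satisfying H₁, H₂ and $c\ge c^\circ$.*

(ii) *If $\tau(c^\circ)\not\to0$, then along a subsequence there are models satisfying H₁, H₂ and $c\ge c^\circ$, with $q=1$ and indicator weights, for which $\Lambda$ does not converge in law to $\chi^2(1)$.*

(iii) *If both $\tau(c^\circ)$ and the minimal cut of $c^\circ$ tend to infinity, these models can be chosen so that $\Lambda\to\infty$ in probability.*

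*Proof.* Increasing conductances decreases resistances. Thus $\tau(c)\le\tau(c^\circ)$, and (i) follows from Theorem 2.1.

For (ii), pass to a subsequence on which $\tau(c^\circ)\ge\tau_0>0$. Put $c=c^\circ\,\tau(c^\circ)/\tau_0$, so that $c\ge c^\circ$ and $\tau(c)=\tau_0$. Let $\sigma$ be the minimal cut of $c$. Along a further subsequence, one of the following cases holds.

*Case 1: $\sigma$ is bounded.* Let $B$ attain the minimal cut. Use the sampling scheme of Section 3.1, with $\min_in_i\to\infty$ and a different $g$. Let $\mathcal X_+$ consist of the vertices and edges within $B$, and $\mathcal X_-$ of those within its complement. Put $g=Dh$, with $h=\pm1/\nu(\mathcal X_\pm)$ on $\mathcal X_\pm$ and $h=0$ on the cut.

Then $\langle u,1_B\rangle=\sum_{i\in B}b_i=1$ and $\|1_B\|^2=\sigma$, so $\Sigma\ge1/\sigma$. Since $\sup|h|\to0$, H₂ holds.

Each observation falls on the cut with probability at most $1/2$, and these probabilities sum to $4\sigma$. With probability at least $e^{-8\sigma}$, therefore, none does. On this event, $\mathcal L$ is unchanged when the masses in $\mathcal X_+$ are multiplied by a common factor. A suitable factor satisfies the constraint, so $\Lambda=0$. This excludes a $\chi^2$ limit.

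*Case 2: $\sigma\to\infty$.* Removing the longest link of a minimal tree splits the vertices into two sets at distance $U$. Hence $\sigma U^2\le\rho\le2\tau_0$, and $U\to0$.

Put $\delta=U^{1/2}$, cut the tour into runs of length at most $\delta$, and mark the first vertex of each run. Add conductance $1/\delta$ between vertex 1 and every other marked vertex. The new network $\tilde c\ge c$ has $\tilde\Delta\le4\delta\to0$ and $\tilde\rho\le2\tilde\tau\le2\tau_0$.

To bound $\tilde\rho$ from below, let $\mathcal H_0\subset\mathcal H$ consist of the vectors vanishing at the marked vertices, and put

$$R^0_e=\sup\{(\nabla_ea)^2:a\in\mathcal H_0,\ \|a\|\le1\}.$$

The two networks give the same norm on $\mathcal H_0$, so $R_e^0\le\tilde R_e\le R_e$. By identity (9) below,

$$\sum_ec_e(R_e-R_e^0)=\dim\mathcal H-\dim\mathcal H_0\le2\tau_0/\delta .$$

The function $x\mapsto x\min(x,U)$ is $2U$-Lipschitz on $[0,\infty)$. Lemma 2.1 therefore yields

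$$
\tilde\rho\ge\sum_ec_eR^0_e\min(R_e^0,U)\ge\tau_0-4U\tau_0/\delta=\tau_0-o(1).
$$

Proposition 3.1, applied to $\tilde c$, gives $\liminf\mu^2\ge\tau_0/8$. This proves (ii).

In the situation of (iii), Case 2 applies along the whole sequence for every fixed $\tau_0$. Letting $\tau_0$ increase sufficiently slowly preserves $\sup|h|\to0$ and gives $\Lambda\to\infty$ in probability. □

**Remark 3.1.** We always have $\sum_ec_e\le n/2$ and, by (9), $\sum_ec_eR_e=s-1$. The Cauchy–Schwarz inequality and Lemma 2.1 then give

$$\tau\ge(s-1)^2/n .$$

Any overlap condition which guarantees Wilks's theorem thus forces $s=o(n^{1/2})$. This is a statement about overlap conditions. Individual models may do better, as in Example 3.

**Remark 3.2.** For fixed $s$, Bertail (2006) also proposes a Bartlett correction. No such correction restores the $\chi^2$ limit in Proposition 3.1. The ratio of variance to squared mean for $(N(0,1)+\mu)^2$ is $(2+4\mu^2)/(1+\mu^2)^2$, which is less than 2 when $\mu\ne0$. The limit is therefore not a multiple of $\chi^2(1)$.

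## 4. Examples

In Examples 1 and 3 we assume H₁ and H₂, and $\varepsilon>0$ is fixed.

**Example 1** *Chains and complete networks.* Let $n_i=n/s$. In a chain of overlapping windows, with $c_{i,i+1}=\varepsilon n/s$ and no other overlaps, $\tau=s(s-1)/(\varepsilon n)$. In the complete network with $c_{ik}=\varepsilon n/s^2$, $\tau=2s(s-1)/(\varepsilon n)$. The exact overlap condition is $s=o(n^{1/2})$ in both cases.

Yet the Markov matrix $(Q_i\pi_k)$ has a spectral gap of order $s^{-2}$ in the first case and of order one in the second. The cruder requirement $s\Delta\to0$ would allow only $s=o(n^{1/3})$ for the chain.

**Example 2** *A proportion at the threshold.* In Section 3.1, take a star with equal integer conductances and $n_i=4c_i$. The function $g$ given by (8) is proportional to $1$ on vertices and $-2$ on edges. The parameter is therefore the proportion of the population lying in two strata, whose true value is $1/3$.

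Here $\rho=8(s-1)^2/n$ and $\mu^2=\rho/8$. If $s/n^{1/2}\to d\in(0,\infty)$ with $n\to\infty$, then

$$\Lambda\to(N(0,1)+d)^2\quad\text{in law}.$$

A nominal 95% region has limiting coverage of about 83% for $d=1$ and 48% for $d=2$, although every sample size tends to infinity.

**Example 3** *Enriched samples.* Suppose that $w_1=1$ and $\pi_1\ge\varepsilon$. Then $c_{1i}\ge\varepsilon n_i$. Since $R_{1i}\le1/c_{1i}$, Wilks's theorem holds as soon as $\sum_{i\ge2}n_i^{-1}\to0$.

Suppose further that $w_2,\dots,w_s$ are indicators of disjoint sets $B_2,\dots,B_s$. Then $L=1/\nu(B_i)$ on $B_i$, and $L=0$ elsewhere, so $\mu=Q_1\psi=0$. In this special case it suffices that $\sum_{i\ge2}n_i^{-1}$ be bounded and $\min_in_i\to\infty$.

## 5. Technical details

### 5.1. Networks and the proof of Lemma 2.1

For the standard properties of networks used here, see Lyons and Peres (2016, Chapter 2). Let $G_i\in\mathcal H$ be defined by $\langle G_i,a\rangle=a_i$ for $a\in\mathcal H$, and let $G$ be the matrix with entries $G_{ik}=\langle G_i,G_k\rangle$. Then $R_{ik}=\|G_i-G_k\|^2$, $G_{ii}=R_{1i}$, and $|a|_\infty\le\Delta^{1/2}\|a\|$ on $\mathcal H$.

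For any subspace $\mathcal H_0$ of $\mathcal H$, define $R_e^0$ as in Section 3.2. If $(\phi_m)$ is an orthonormal basis of $\mathcal H_0$, then $R^0_e=\sum_m(\nabla_e\phi_m)^2$. This gives Foster's identity in the form

$$\sum_ec_eR_e^0=\dim\mathcal H_0.\tag{9}$$

The potential $G_i-G_k$ is harmonic outside $\{i,k\}$. By the maximum principle and symmetry,

$$|\langle G_i-G_k,G_l-G_{l'}\rangle|\le\min(R_{ik},R_{ll'}).\tag{10}$$

*Proof of Lemma 2.1.* Let $N(x)$ be the number of components of the graph $\{R_{ik}\le x\}$. Kruskal's algorithm shows that $\tau=\int_0^U(N(x)-1)\,dx$. Applying (9) to the vectors which are constant on each component gives

$$N(x)-1\le\sum_{e:R_e>x}c_eR_e.$$

Integration yields the first inequality. The second is obvious.

For the third, remove a vertex $l$ and add $c_{li}c_{lk}/c_l$ to each remaining $c_{ik}$. This star–mesh transformation preserves the remaining resistances. Let $\rho^-$ be the new value of $\rho$. If $J,J'$ are independent with law $(c_{li}/c_l)_i$, then

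$$\rho-\rho^-=c_l\big(\mathrm ER_{lJ}^2-\tfrac12\mathrm ER_{JJ'}^2\big).$$

Put $F_i=G_i-\mathrm EG_J$ and $r=\mathrm E\|F_J\|^2$. Since $\langle F_l,a\rangle=\langle1_l,a\rangle/c_l$, the vector $F_l$ has squared norm $1/c_l$ and is orthogonal to every $F_i$, $i\ne l$. Hence $R_{li}=\|F_i\|^2+1/c_l$. Also, because $\mathrm EF_J=0$,

$$
\tfrac12\mathrm E\|F_J-F_{J'}\|^4=\mathrm E\|F_J\|^4+r^2+2\mathrm E\langle F_J,F_{J'}\rangle^2 .
$$

It follows that

$$
\rho-\rho^-\le2r+\frac1{c_l}-c_lr^2\le\frac2{c_l}\le2\min_{i\ne l}R_{li}.
$$

Remove the leaves of a minimal tree one at a time and sum these inequalities. □

Products and functions of vectors are taken coordinatewise, $\circ$ is the entrywise product of matrices, and $\preceq$ is the semidefinite order. By Schur's theorem, $\circ$ is increasing in each argument on positive semidefinite matrices. For $x\in\mathbb R^s$ put

$$\|x\|_*=\sup\{x\cdot a:a\in\mathcal H,\ \|a\|\le1\}=(x'Gx)^{1/2}\le\Delta^{1/2}|x|_1 .$$

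The next lemma is a tensor version of the familiar fact that bounded functions of finite energy form an algebra.

**Lemma 5.1.** *We have $G\circ G\preceq4\Delta G$. Consequently, if a random vector $f$ satisfies $\mathrm Eff'\preceq CG$, then $\mathrm E\|xf\|_*^2\le4C\Delta\|x\|_*^2$ for every non-random $x$.*

*Proof.* Let $(\phi_m)$ be an orthonormal basis of $\mathcal H$. Then $x'(G\circ G)x=\sum_{m,m'}(x\cdot\phi_m\phi_{m'})^2$. This is the supremum of $(x\cdot a)^2$ over the vectors $a_i=F(i,i)$, where

$$F(i,k)=\sum_{m,m'}F_{mm'}\phi_m(i)\phi_{m'}(k),\qquad\sum F_{mm'}^2\le1.$$

Put $v_m=\sum_{m'}F_{mm'}\phi_{m'}$, so that $\sum_m\|v_m\|^2\le1$. For $e=\{i,k\}$,

$$|F(i,i)-F(i,k)|^2\le G_{ii}\sum_m(\nabla_ev_m)^2 .$$

Multiplying by $c_e$ and summing over $e$ gives at most $\Delta$. The same holds for $F(i,k)-F(k,k)$. Thus $\|a\|\le2\Delta^{1/2}$, which is the first claim. The second follows from $\mathrm E\|xf\|_*^2=x'(G\circ\mathrm Eff')x$. □

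### 5.2. The linear approximation

From now on $\rho=O(1)$ and $\Delta\to0$, and we may assume $\Delta\le1$. Constants $C$ do not vary along the sequence. Put

$$
y_j=\sum_k\pi_{jk}(G_{I_j}-G_k),\qquad\bar y_j=y_j-\mathrm Ey_j,\qquad A=\sum_jy_j .
$$

Thus $-A$ is the gradient of $\ell$ at $0$ in $\mathcal H$. By (1), for every $v\in\mathcal H$ and every $\nu$-integrable vector function $\gamma$,

$$
\sum_j\mathrm E\{\gamma(X_j)\cdot y_j\}=0,\qquad\sum_j\mathrm E\langle y_j,v\rangle^2=\|v\|^2.\tag{11}
$$

In particular $A=\sum_j\bar y_j$, and its covariance operator on $\mathcal H$ is at most the identity. Equivalently, $\mathrm EAA'\preceq G$.

Let $\lambda_j=\sum_k\pi_{jk}R_{I_jk}$ and $d_j=\lambda_j+(\mathrm E\lambda_j^2)^{1/2}$. From (1), (10) and Jensen's inequality,

$$
|\bar y_j|_\infty\le d_j\le2\Delta,\qquad\|\bar y_j\|^2\le2d_j,\qquad|\bar y_{ji}-\bar y_{jk}|\le2R_{ik},\qquad\sum_j\mathrm Ed_j^2\le8\rho.\tag{12}
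$$

Moreover, $(\mathrm Ed_j^2)^{1/2}\le2d_j$ pointwise.

If $I_j=i$, then $\langle\mathrm Ey_j,v\rangle=\langle1_i,v\rangle/n_i$. So $\mathrm Ey_j$ equals $1_i/n_i$ when $i\ne1$, and $(1_1-1)/n_1$ when $i=1$. With (11), this gives

$$
\operatorname{var}(A_i-A_k)=R_{ik}-n_i^{-1}-n_k^{-1},\qquad i\ne k.\tag{13}
$$

Let $H_j$ be the Hessian of $\log S_j$ at $0$, regarded both as a bilinear form and as an operator on $\mathcal H$. Thus

$$H_j[a,a]=\sum_{i<k}\pi_{ji}\pi_{jk}(a_i-a_k)^2\le|a|_\infty^2 .$$

The operator $\hat H=\sum_jH_j$ has mean $I$. Finally, put $\Xi=\sum_j\sum_{i<k}\pi_{ji}\pi_{jk}(A_i-A_k)^4$.

**Lemma 5.2.** *We have $|A|_\infty=o_P(1)$, $\Xi=O_P(1)$, $\|\hat H-I\|_{\rm op}=o_P(1)$ and $\|(\hat H-I)A\|=O_P(1)$.*

*Proof.* By (12) and (13), $\mathrm E(A_i-A_k)^4\le CR_{ik}^2$. This remains true conditionally on any one $X_j$. Hence $\mathrm E\Xi\le C\rho$.

We use the following case of Billingsley (1999, Theorem 10.2). If $\mathrm E(T_k-T_i)^4\le(\sum_{i<l\le k}r_l)^2$ for all $0\le i<k\le m$, with $r_l\ge0$, then

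$$\Pr\Big(\max_k|T_k-T_0|\ge x\Big)\le Cx^{-4}\Big(\sum_lr_l\Big)^2.$$

Cut the tour into at most $3\tau/\Delta$ runs of length at most $\Delta$. Apply this inequality along each run, and Markov's inequality at its first vertex. We obtain $\Pr(|A|_\infty\ge2x)\le C\tau\Delta x^{-4}\to0$.

Next, $\operatorname{tr}H_j=L(X_j)\le\Delta$ and $\int L^2d\nu\le\rho$. Put $\bar H_j=H_j-\mathrm EH_j$ and $\Gamma=\sum_j\mathrm E\bar H_j^2$. Then $\|\bar H_j\|_{\rm op}\le\Delta$, $\Gamma\preceq\Delta I$ and $\operatorname{tr}\Gamma\le\rho$. Expand the fourth power and use $\operatorname{tr}(B_1B_2B_1B_2)\le\operatorname{tr}(B_1^2B_2^2)$ for symmetric operators. This gives

$$
\mathrm E\operatorname{tr}(\hat H-I)^4\le\Delta^2\operatorname{tr}\Gamma+3\operatorname{tr}\Gamma^2\le4\Delta\rho\to0 .
$$

Finally, $(\hat H-I)A=\sum_{j,j'}\bar H_j\bar y_{j'}$. The sum over $j\ne j'$ has mean squared norm at most $2\operatorname{tr}\Gamma$. For the diagonal, the Cauchy–Schwarz inequality, applied separately to $H_j$ and $\mathrm EH_j$, gives

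$$
\Big|\sum_j\bar H_j[\bar y_j,v]\Big|\le\Big(\sum_jd_j^2\Big)^{1/2}\big(\hat H[v,v]^{1/2}+\|v\|\big)=O_P(1)\|v\| .\qquad\square
$$

Although $|A|_\infty$ is small, $\|A\|^2$ may be of order $s$. A deterministic expansion of $e^{-A}$ in $\mathcal H$ would therefore lose too much, and we use an orthogonal expansion instead. Let $V_i=\operatorname{var}(A_i)$.

**Lemma 5.3.** *For non-random $x$ with $\|x\|_*\le1$,*

$$
x\cdot(e^{-A}-1)=-x\cdot A+\tfrac12x\cdot V+o_P(1),\qquad\|x(e^{-A}-1)\|_*=o_P(1).
$$

*Proof.* We repeatedly use the bound $\|\phi(a)\|\le\|a\|\sup_{|z|\le|a|_\infty}|\phi'(z)|$. Put

$$k_j=\mathrm E(e^{-\bar y_j}-1+\bar y_j),\qquad m_j=\log(1+k_j),\qquad M=\mathrm Ee^{-A}=\exp\Big(\sum_jm_j\Big).$$

Then $k_j\ge0$ and, by (12),

$$
|k_j|_\infty\le C\mathrm Ed_j^2,\qquad\|k_j\|\le C\mathrm Ed_j^{3/2},\qquad\|k_j-\tfrac12\mathrm E\bar y_j^2\|\le C\mathrm Ed_j^{5/2}.
$$

Also $\|m_j-k_j\|\le|k_j|_\infty\|k_j\|$. Summation gives $\|\log M-V/2\|\le C\Delta^{1/2}$.

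By (13), $n_i^{-1}+n_k^{-1}\le R_{ik}$. Together with the triangle inequality for $R$, this gives $|\nabla_eV|\le2R_e$, so $\|V\|\le2\rho^{1/2}$. Hence $\|\log M\|\le C$ and $|\log M|_\infty\le C\Delta^{1/2}$, and therefore

$$\|M-1-V/2\|\le C\Delta^{1/2}.\tag{14}$$

Lemma 5.1, with $f=M-1$, now gives $\|x(M-1)\|_*\le C\Delta^{1/2}$ and $\|xM\|_*\le C$.

Define independent centred vectors $\xi_j=e^{-\bar y_j-m_j}-1=-\bar y_j+\epsilon_j$. The preceding bounds give $\|\epsilon_j\|\le Cd_j^{3/2}$, so $\sum_j\mathrm E\|\epsilon_j\|^2\le C\Delta$. Thus $\Theta=\sum_j\mathrm E\xi_j\xi_j'\preceq3G$ eventually. Since $e^{-A}=M\prod_j(1+\xi_j)$,

$$
e^{-A}-M+A=-(M-1)A+M\sum_j\epsilon_j+M\eta,\qquad\eta=\sum_{|J|\ge2}\prod_{j\in J}\xi_j ,
$$

where $J$ runs over subsets of $\{1,\dots,n\}$. Products over distinct sets $J$ are uncorrelated. By Schur's theorem and Lemma 5.1,

$$
\mathrm E\eta\eta'\preceq\sum_{r\ge2}\frac{\Theta^{\circ r}}{r!}\preceq\sum_{r\ge2}\frac{3^r(4\Delta)^{r-1}}{r!}\,G\preceq C\Delta G .
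$$

Each of the three terms in the decomposition is now controlled, and

$$\mathrm E\{x\cdot(e^{-A}-M+A)\}^2\le C\Delta .$$

Together with (14), this proves the first claim. These bounds are uniform in $x$, so they also show that $f=e^{-A}-1$ satisfies $\mathrm Eff'\preceq CG$. The second claim follows from Lemma 5.1. □

The next lemma accounts for the dependence between $A$ and each observation. Its proof uses the discrete form of the usual variance bound for Skorokhod integrals.

**Lemma 5.4.** *Let $\omega_{j,ik}$ be centred functions of $X_j$ with values in a Euclidean space, which may vary along the sequence. Put $\Omega_j=\sum_{i,k}|\omega_{j,ik}|$, and assume that $\sum_j\mathrm E\Omega_j^2=O(1)$. Let $\phi$ be a fixed $C^2$ function on $\mathbb R^2$ with $\phi(0)=0$ and differential $\dot\phi$ at $0$. Then*

$$
\sum_{j,i,k}\omega_{j,ik}\phi(A_i,A_k)=\sum_{j,i,k}\mathrm E\{\omega_{j,ik}\dot\phi(\bar y_{ji},\bar y_{jk})\}+o_P(1),
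$$

*and the sum on the right is $O(1)$.*

*Proof.* Since $|A|_\infty=o_P(1)$, we may assume that $\phi$ has bounded first and second derivatives. With $A^{(j)}=A-\bar y_j$,

$$
\phi(A_i,A_k)=\phi(A_i^{(j)},A_k^{(j)})+\dot\phi(\bar y_{ji},\bar y_{jk})+O\{(|A|_\infty+\Delta)d_j\}.
$$

As $\sum_j\mathrm E\Omega_jd_j=O(1)$, the remainders contribute $o_P(1)$, and the linear terms have bounded total mean. The linear terms are independent over $j$, with total variance $O(\Delta^2)$.

It remains to bound $\sum_j\zeta_j$, where $\zeta_j=\sum_{i,k}\omega_{j,ik}\phi(A_i^{(j)},A_k^{(j)})$. Let $\mathcal D_j$ be the identity minus integration over $X_j$. These operators are commuting orthogonal projections, and $\mathcal D_j\zeta_j=\zeta_j$. Hence $\mathrm E(\zeta_j\cdot\zeta_{j'})=\mathrm E(\mathcal D_{j'}\zeta_j\cdot\mathcal D_j\zeta_{j'})$, and

$$
\mathrm E\Big|\sum_j\zeta_j\Big|^2\le\sum_j\Big(\mathrm E|\zeta_j|^2+\sum_{j'\ne j}\mathrm E|\mathcal D_{j'}\zeta_j|^2\Big).
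$$

The variable $\Phi=\phi(A_i^{(j)},A_k^{(j)})$ is independent of $X_j$. Since $\phi$ is Lipschitz,

$$\mathrm E\Phi^2+\sum_{j'}\mathrm E(\mathcal D_{j'}\Phi)^2\le C(V_i+V_k)\le C\Delta .$$

The Cauchy–Schwarz inequality with weights $|\omega_{j,ik}|$ then gives $\mathrm E|\sum_j\zeta_j|^2\le C\Delta\sum_j\mathrm E\Omega_j^2\to0$. □

### 5.3. Proof of Lemma 2.2

The point $a^*$ will not depend on $g$. By considering unit linear combinations of the components of $g$, we may therefore take $q=1$. Then $\int h^2d\nu+\|u\|^2=1$, $b\cdot v=\langle u,v\rangle$ and $\|b\|_*\le1$.

*Step 1: expansion of $\ell$.* The Hessian of $\log S_j$ at $a$ is obtained from $H_j$ by replacing $\pi_{ji}$ with $\tilde\pi_i=\pi_{ji}e^{a_i}/S_j(a)$. This changes each probability by a factor between $e^{-2|a|_\infty}$ and $e^{2|a|_\infty}$. By Lemma 5.2, the Hessian of $\ell$ at $A+r$ is thus $I+o_P(1)$ in operator norm, uniformly over bounded $\|r\|$.

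The third derivative of $\log S_j$ at $a$ in the directions $A,A,v$ is

$$
\sum_{i<k}\sum_l\tilde\pi_i\tilde\pi_k\tilde\pi_l(A_i-A_k)^2(v_i+v_k-2v_l).
$$

At $a=0$, the absolute values of these terms, summed also over $j$, total at most $C\,\Xi^{1/2}\hat H[v,v]^{1/2}$. Let $\beta\in\mathcal H$ be the gradient of $\ell$ at $A$. Taylor's formula along $[0,A]$ gives, uniformly over $\|v\|\le1$,

$$
\langle\beta,v\rangle=(\hat H-I)[A,v]+\sum_j\sum_{i<k}\pi_{ji}\pi_{jk}\Big\{\frac{v_i+v_k}2-\pi(X_j)\cdot v\Big\}(A_i-A_k)^2+o_P(1).\tag{15}
$$

By Lemma 5.2, $\|\beta\|=O_P(1)$. Hence (5) holds with $a^*=A-\beta$.

*Step 2: expansion of $\Psi$.* Let $a=A+r$. All estimates in this step are uniform over bounded $\|r\|$ and $|t|$. Since $|a|_\infty=o_P(1)$, (7) gives

$$\Psi(a,t)=\Psi(a,0)+\sum_jt_jh_j+o_P(1).$$

We have the identity

$$
\pi(X_j)\cdot e^{-a}-\frac1{S_j(a)}=\frac2{S_j(a)}\sum_{i<k}\pi_{ji}\pi_{jk}\{\cosh(a_i-a_k)-1\},
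$$

whose right-hand side is $H_j[a,a]\{1+O(|a|_\infty)\}$. Moreover,

$$
\sum_j|h_j|H_j[A,A]\le\Big(\Xi\sum_jh_j^2\Big)^{1/2}=O_P(1),\qquad\sum_j|h_j|H_j[r,r]\le\hat H[r,r]\max_j|h_j|=o_P(1).
$$

The cross term is then $o_P(1)$ by the Cauchy–Schwarz inequality. With $\hat b=\sum_jh_j\pi(X_j)$, whose mean is $b$, we obtain

$$\Psi(a,0)=\hat b\cdot e^{-a}-\sum_jh_jH_j[A,A]+o_P(1).$$

Now write

$$\hat be^{-A}-b=b(e^{-A}-1)+(\hat b-b)+(\hat b-b)(e^{-A}-1).$$

Each term is $o_P(1)$ in $\|\cdot\|_*$. For the first, this is Lemma 5.3. For the second, $\mathrm E\|\hat b-b\|_*^2\le\Delta$. The third is $O_P(\Delta^{1/2})$, by Lemma 5.4 in the space $\mathcal H$ with

$$\omega_{j,ii}=\Delta^{-1/2}(h_j\pi_{ji}-\mathrm Eh_j\pi_{ji})\,G_i$$

and $\omega_{j,ik}=0$ for $i\ne k$. Since also $\|e^{-r}-1+r\|\to0$, it follows that $\hat b\cdot e^{-a}=\hat b\cdot e^{-A}-\langle u,r\rangle+o_P(1)$.

Taking $r=v-\beta$, we obtain (6) with $Z+\mu$ replaced by

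$$Y^*=\hat b\cdot e^{-A}-\sum_jh_jH_j[A,A]+\langle u,\beta\rangle .$$

*Step 3: identification of the shift.* Define

$$
\chi_{ik}=\tfrac12(u_i+u_k)-\psi,\qquad\gamma_i=\pi_i(u_i-\psi),\qquad\theta_{ik}=\int\pi_i\pi_k\chi_{ik}\,d\nu .
$$

By the Cauchy–Schwarz inequality, convexity and $\operatorname{var}(Z)=1$,

$$
\sum_e\frac{\theta_e^2}{c_e}\le\sum_{i<k}\int\pi_i\pi_k\chi_{ik}^2\,d\nu\le\frac12\int\sum_i\pi_i(\psi-u_i)^2d\nu=\frac12 .\tag{16}
$$

Note that $Z=\sum_jh_j-b\cdot A$. Lemma 5.3 and (15) give $Y^*=Z+B_1+B_2+B_3+o_P(1)$, where

$$
\begin{aligned}
B_1&=\tfrac12b\cdot V,\\
B_2&=(\hat b-b)\cdot(e^{-A}-1)+(\hat H-I)[A,u],\\
B_3&=\sum_j\sum_{i<k}\pi_{ji}\pi_{jk}\chi_{ik}(X_j)(A_i-A_k)^2 .
\end{aligned}
$$

Write $R_{1\cdot}=(R_{1i})_{i\le s}$. By (13) and $\sum_ib_i=0$,

$$B_1=\tfrac12\langle u,R_{1\cdot}\rangle-\tfrac12\sum_iQ_ih+Q_1h.\tag{17}$$

Lemma 5.4 applies to both parts of $B_2$. For the second part, write $H_j[A,u]=\sum_i\pi_{ji}\{u_i-\pi(X_j)\cdot u\}A_i$; the coefficients have squared $\ell^1$ norm at most $H_j[u,u]$. Using (11), the formula for $\mathrm Ey_j$ and $\sum_i\gamma_i=-h$, we find

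$$
B_2=\sum_j\mathrm E\{\gamma(X_j)\cdot\bar y_j\}+o_P(1)=-\sum_iQ_i\gamma_i-Q_1h+o_P(1).\tag{18}
$$

For $B_3$, apply Lemma 5.4 to the centred coefficients with $\phi(x,y)=(x-y)^2$, as (16) allows. This gives $B_3=\langle A,TA\rangle+o_P(1)$, where $T$ is the symmetric operator defined by $\langle a,Ta\rangle=\sum_e\theta_e(\nabla_ea)^2$. By independence and (11),

$$\operatorname{var}\langle A,TA\rangle\le\sum_j\mathrm E\langle\bar y_j,T\bar y_j\rangle^2+2\operatorname{tr}T^2 .$$

By (12), (13) and (16), the first term is at most $\frac12\sum_{j,e}c_e\mathrm E(\nabla_e\bar y_j)^4\le2\Delta\rho$. For the second, write $G_e=G_i-G_k$. Then

$$
\operatorname{tr}T^2=\sum_{e,f}\theta_e\theta_f\langle G_e,G_f\rangle^2\le\sum_e\frac{\theta_e^2}{c_e}\sum_fc_f\langle G_e,G_f\rangle^2=\sum_e\frac{\theta_e^2}{c_e}R_e\le\frac\Delta2 .
$$

Thus $\langle A,TA\rangle$ may be replaced by its mean. Since $\sum_{k\ne i}\pi_k\chi_{ik}=\frac12(u_i-\psi)-\frac12h-\gamma_i$ and $Q_i\psi=u_i$, formula (13) gives

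$$
B_3=\sum_e\theta_eR_e+\sum_i\big(\tfrac12Q_ih+Q_i\gamma_i\big)+o_P(1).\tag{19}
$$

Adding (17)–(19) leaves

$$Y^*=Z+\tfrac12\langle u,R_{1\cdot}\rangle+\sum_e\theta_eR_e+o_P(1).\tag{20}$$

For $i\ne1$ we have $\sum_kc_{ik}(G_{ii}-G_{ik})=\langle G_i,1_i\rangle=1$. As $R_{ik}=G_{ii}+G_{kk}-2G_{ik}$, this gives the known identity (see Devriendt and Lambiotte 2022)

$$\sum_kc_{ik}(R_{1i}-R_{1k})=2-\sum_kc_{ik}R_{ik}.$$

Multiply by $u_i/2$ and sum over $i$, recalling that $u_1=0$. We get

$$\tfrac12\langle u,R_{1\cdot}\rangle=\sum_iu_i-\tfrac12\sum_{i<k}c_{ik}R_{ik}(u_i+u_k).$$

On the other hand, the definition of $\theta_e$ gives

$$\sum_e\theta_eR_e=\tfrac12\sum_{i<k}c_{ik}R_{ik}(u_i+u_k)-\int\psi L\,d\nu .$$

The non-random term in (20) is therefore exactly $\mu$, which proves (6).

Finally, the triangle inequality gives $\|R_{1\cdot}\|^2\le\rho$, and (16) gives $|\sum_e\theta_eR_e|\le(\rho/2)^{1/2}$. By Lemma 2.1,

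$$\mu^2\le\big(\tfrac12+2^{-1/2}\big)^2\rho\le3\tau.\qquad\square$$
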